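# Gradient-free and Projection-free Nonconvex Optimization: Metric Entropy Determines the Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many function values are needed to reach Frank-Wolfe gap $\epsilon$ in smooth nonconvex stochastic optimization over a *given* convex set $\mathcal X\subset\mathbb R^d$. Let $H(s)$ be the metric entropy of $\mathcal X$ at scale $s$. With any constant number $k\ge4$ of evaluations per sample, the minimax complexity is
$$\epsilon^{-3}\Big(1+\sup_{s\ge\epsilon}s^2H(s)\Big),$$
up to polylogarithmic factors in the count and in the accuracy. The only geometric requirement is that $\mathcal X$ is not close to an affine subspace of polylogarithmic dimension. A Frank-Wolfe method with four queries per iteration attains this rate.

The rate $O(d\epsilon^{-3})$ of Huang, Tao and Chen is thus the worst case of a law that holds set by set. Entropy of order $s^{-\alpha}$ gives complexity $\tilde\Theta(\epsilon^{-\max\{3,1+\alpha\}})$, even if samples can be reused without limit. For $\alpha>2$, exact values of the objective do not improve this rate. For example, a high-dimensional $\ell_p$ ball with $1<p<2$ has complexity $\tilde\Theta(\epsilon^{-(2+p)/(2-p)})$, with or without noise.

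## 1 Introduction

We study the constrained stochastic problem
$$\min_{x\in\mathcal X}\ f(x)=\mathbb E_\xi[f(x;\xi)],\tag{1}$$
where $f$ is smooth and nonconvex, $\mathcal X\subset\mathbb R^d$ is compact and convex, and only the values $f(x;\xi)$ can be observed. Finite sums and deterministic objectives are special cases.

Huang, Tao and Chen (2020) solved (1) with $O(d\epsilon^{-3})$ function queries by combining variance reduction with Frank-Wolfe steps. With a constant number of queries per iteration, their bound is $O(d^{3/2}\epsilon^{-3})$. Frank-Wolfe methods are used because $\mathcal X$ has structure, yet these bounds see only its diameter and dimension. This leaves a basic question open: *which property of the constraint set determines the number of queries?*

We show that the answer is the **truncated Gaussian width** $W(r)$, the smallest Gaussian width of a set that approximates $\mathcal X$ within distance $r$, taken at $r\approx\epsilon$. Up to logarithms, $W(r)^2$ equals $\sup_{s\gtrsim r}s^2H(s)$. It can be exponentially smaller than both $d$ and the squared Gaussian width of $\mathcal X$.

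**Table 1.** Function queries needed for Frank-Wolfe gap $\epsilon$. Tildes hide powers of $\log(d/\epsilon)$, and $\tilde\epsilon=\tilde O(\epsilon)$. The last row concerns sets that are not flat (Section 5.2).

| Method | Reference | Queries | $O(1)$ queries per iteration |
|---|---|---|---|
| ZO-SFW | Sahu et al. (2019) | $O(d^{4/3}\epsilon^{-4})$ | yes |
| ZSCG | Balasubramanian and Ghadimi (2018) | $O(d\epsilon^{-4})$ | no |
| Acc-SZOFW | Huang et al. (2020) | $O(d\epsilon^{-3})$ | no |
| Acc-SZOFW* (UniGE) | Huang et al. (2020) | $O(d^{3/2}\epsilon^{-3})$ | yes |
| T-SZOFW | Theorem 1 | $O((1+W(\epsilon/16))^2\epsilon^{-3})$ | yes |
| Any method with $O(1)$ evaluations per sample | Theorem 3 | $\tilde\Omega((1+W(\tilde\epsilon))^2\epsilon^{-3})$ | |

### Contributions

1) We give a method, T-SZOFW, whose complexity depends on the truncated width in place of the dimension.

2) We prove a matching lower bound on each constraint set that is not flat. It needs no symmetry, and it covers randomized adaptive algorithms that may query anywhere in $\mathbb R^d$. This is the main result.

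3) We prove a second lower bound for individually smooth samples that may be reused without limit. It is tight on every non-flat set once $\epsilon\le\tilde O(1/d)$, and over a much wider range on the standard sets.

4) We obtain sharp rates under polynomial entropy growth. Above entropy exponent 2, the deterministic, finite-sum and stochastic problems have the same complexity.

## 2 Related Works

### 2.1 Zeroth-Order and Variance-Reduced Methods

Gaussian finite differences were analyzed by Ghadimi and Lan (2013) and Nesterov and Spokoiny (2017). Our estimator uses the STORM recursion (Cutkosky and Orabona, 2019). M. Zhang et al. (2020) applied this recursion to Frank-Wolfe methods, and Huang et al. (2020) applied it to function values. Later constrained methods treat finite sums (Ye et al., 2025) and nonsmooth losses (Buzaglo and Kornowski, 2026). Their query bounds are polynomial in $d$.

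Logarithmic dependence on $d$ is known under sparsity assumptions on the objective (Wang et al., 2018; Balasubramanian and Ghadimi, 2018). We make no such assumption. Gaussian width controls the effect of injected noise in private Frank-Wolfe methods (Talwar et al., 2014). Our denoising step is a minimum-distance estimator, in the spirit of the Dantzig selector (Candès and Tao, 2007).

### 2.2 Lower Bounds

Carmon et al. (2020) proved nonconvex lower bounds using chains of hidden directions. Arjevani et al. (2023) added rare-event noise and obtained $\Omega(\epsilon^{-3})$ for stochastic gradients on $\mathbb R^d$. Zhou et al. (2026) use a recursive construction to reach fixed dimension with exact gradients.

The closest results for function values are those of H. Zhang et al. (2026) and Xia and Yuan (2026). They prove $\Omega(d\epsilon^{-4})$ without sample smoothness, respectively on a Euclidean ball of radius $\Theta(1/\epsilon)$ and on $\mathbb R^d$. None of these constructions fits inside a prescribed bounded set.

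We borrow several tools:

- rare-event noise, from Arjevani et al.;
- the shadow run and the Gaussian posterior calculation, from H. Zhang et al.;
- a well with a hidden center, as in Xia and Yuan;
- a small Gaussian perturbation that limits the information in a linear measurement, as in sparse recovery (Price and Woodruff, 2011).

The new ingredients are a chain of $\tilde\Omega(1/\epsilon)$ stages inside a given convex set (Lemma 3), and hard stages extracted from its geometry (Lemma 5).

## 3 Preliminaries

Let $B$ be the Euclidean unit ball, $P_F$ the orthogonal projection onto a subspace $F$, and $h_K(v)=\sup_{x\in K}\langle v,x\rangle$. The letters $c,C$ denote absolute constants, and $\gamma$ is a standard Gaussian vector.

### 3.1 Zeroth-Order Gradient Estimator

For $u\sim N(0,I_d)$ and $\beta>0$, let
$$\hat\nabla f(x;\xi,u)=\frac{f(x+\beta u;\xi)-f(x;\xi)}{\beta}\,u .$$

### 3.2 Frank-Wolfe Gap and Assumptions

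The Frank-Wolfe gap is $\mathcal G(x)=\max_{x'\in\mathcal X}\langle\nabla f(x),x-x'\rangle$. Sample functions are continuously differentiable on $\mathbb R^d$.

**Assumption 1.** $\mathbb E\|\nabla f(x;\xi)-\nabla f(x';\xi)\|^2\le L^2\|x-x'\|^2$ for all $x,x'$.

**Assumption 2.** $\mathbb E\|\nabla f(x;\xi)\|^2\le G^2$ for all $x$.

**Assumption 3.** $\mathcal X$ is compact and convex, with diameter at most $D$.

Assumption 1 is the mean-square form of sample smoothness. Assumption 2 is implicit in the bound $\sigma_2^2$ that Huang et al. place on the variance of their spherical estimator. As $\beta\to0$, that variance is at least $(d-1)\mathbb E\|\nabla f(x;\xi)\|^2$.

As in their work, $L,G,D$ are treated as constants. We divide $x$ by $D$ and $f$ by $\max\{GD,LD^2\}$, and from now on **take $L=G=D=1$**. Then $f$ varies by at most 1 on $\mathcal X$. Throughout, $\epsilon\le1/4$.

An algorithm knows $\mathcal X$, draws independent samples, and evaluates them at adaptively chosen points of $\mathbb R^d$. It may return to earlier samples. Let $Q_k(\epsilon)$ be the smallest query budget with which a randomized algorithm, evaluating each sample at most $k$ times, outputs $\hat x\in\mathcal X$ with $\mathbb E\mathcal G(\hat x)\le\epsilon$ on every instance. We allow $k=\infty$.

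### 3.3 Truncated Width and Metric Entropy

The Gaussian width of a compact set $K$ is $\mathrm w(K)=\mathbb E h_K(\gamma)$. Define
$$W(r)=W_{\mathcal X}(r)=\inf\{\mathrm w(K):\ \mathcal X\subseteq K+rB\}.$$
Thus $W(r)\le \mathrm w(\mathcal X)\le\sqrt d$, and $W(r)=0$ for $r\ge1$. Let $H(s)$ be the logarithm of the least number of balls of radius $s$, centered in $\mathcal X$, that cover $\mathcal X$. The inequalities of Sudakov and Dudley take the following form.

**Lemma 1.** For $0<r\le1$,
$$c\sup_{s\ge4r}s\sqrt{H(s)}\ \le\ W(r)\ \le\ 3\log_2(2/r)\,\sup_{s\ge r}s\sqrt{H(s)} .$$

## 4 Truncated Stochastic Zeroth-Order Frank-Wolfe Algorithm

A Frank-Wolfe step needs an accurate gradient only in the seminorm $|v|_{\mathcal X}$, where
$$|v|_K=\sup_{x,x'\in K}\langle v,x-x'\rangle .$$
For vectors of bounded length, features of $\mathcal X$ smaller than $\epsilon$ barely affect this seminorm. A raw zeroth-order estimate can be very long, however. We therefore replace it by a bounded vector that agrees with it on a coarse version $K$ of $\mathcal X$.

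**Algorithm 1 (T-SZOFW)**

**Input:** a compact set $K$, parameters $T,b,\eta,\beta$, and $x_0\in\mathcal X$. Set $\tilde v_0=0$.

For $t=0,\dots,T-1$:

1. If $t\ge1$, draw independent pairs $(\xi_i,u_i)$, $i\le b$, and set
$$\tilde v_t=(1-\eta)\tilde v_{t-1}+\frac1b\sum_{i=1}^b\big[\hat\nabla f(x_t;\xi_i,u_i)-(1-\eta)\hat\nabla f(x_{t-1};\xi_i,u_i)\big].$$
2. Choose $v_t\in\arg\min_{\|v\|\le2}|v-\tilde v_t|_K$.
3. Choose $w_t\in\arg\min_{w\in\mathcal X}\langle v_t,w\rangle$ and set $x_{t+1}=x_t+\eta(w_t-x_t)$.

**Output:** $\hat x$, uniform on $x_0,\dots,x_{T-1}$.

Each sample is evaluated four times. Step 2 is a convex problem that uses no function queries. If $K=\mathcal X$, it can be replaced by $v_t=\tilde v_t$. If $K$ is an $\ell_1$ ball, it is soft thresholding.

## 5 Complexity Analysis

All proofs are in Appendix A.

### 5.1 Convergence Properties of T-SZOFW

**Lemma 2.** Let $(a_i,u_i)$ be a finite sequence adapted to a filtration $(\mathcal F_i)$, where $u_i\sim N(0,I_d)$ is independent of $(\mathcal F_{i-1},a_i)$. Then
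$$\mathbb E\Big|\sum_i\big(\langle a_i,u_i\rangle u_i-\mathbb E[a_i\mid\mathcal F_{i-1}]\big)\Big|_K\le C\,\mathrm w(K)\Big(\sum_i\mathbb E\|a_i\|^2\Big)^{1/2}.$$

**Theorem 1.** Suppose $\mathcal X\subseteq K+\frac\epsilon{16}B$. Let $\omega=1+\mathrm w(K)$ and $1\le b\le\omega^2/\epsilon$. For a small absolute constant $c$, set
$$\eta=\frac{cb\epsilon^2}{\omega^2},\qquad T=\Big\lceil\frac{8}{\eta\epsilon}\Big\rceil,\qquad\beta=\frac{c\eta\epsilon}{\omega(d+2)^{3/2}} .$$
Then $\mathbb E\mathcal G(\hat x)\le\epsilon$. Consequently,
$$Q_4(\epsilon)\le C\,(1+W(\epsilon/16))^2\,\epsilon^{-3}.$$

**Remark 1.** With $b=1$, each iteration uses four queries and the total is at most $O(d\epsilon^{-3})$. With $b=\lfloor\omega^2/\epsilon\rfloor$, the method makes $O(\epsilon^{-2})$ iterations.

### 5.2 Lower Bounds on a Given Set

Fix a sufficiently large absolute integer $C_0$, and put
$$\ell=\lceil\log_2(d/\epsilon)\rceil,\qquad m=2C_0\ell^2,\qquad\delta=\inf_{\dim A<m}\ \sup_{x\in\mathcal X}\operatorname{dist}(x,A),\qquad\Lambda=\frac{4m}\delta ,$$
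where $A$ ranges over affine subspaces. We say that $\mathcal X$ is **not flat** if $\delta\ge\ell^{-O(1)}$. In that case $\Lambda$ is polylogarithmic. The next two theorems hold whenever $\delta>0$. Their powers of $\Lambda$ are not optimized.

**Theorem 2 (unlimited reuse).** Let $\epsilon\le\Lambda^{-30}$. Let $F$ be any subspace, possibly $\{0\}$, with $\dim F\le\mathrm w(P_F\mathcal X)^2/(\Lambda^{30}\epsilon)$. Then
$$Q_\infty(\epsilon)\ge\frac{(1+\mathrm w(P_F\mathcal X))^2}{\Lambda^{60}\epsilon^3}.$$
This holds even if every sample function is 1-Lipschitz and 1-smooth.

**Theorem 3 (truncated width).** Let $\epsilon\le\Lambda^{-30}$. For every $k\ge1$,
$$Q_k(\epsilon)\ge\frac{(1+W(\Lambda^{22}\epsilon))^2}{k\,\Lambda^{70}\epsilon^3}.$$

**Remark 2.** For constant $k\ge4$ and a set that is not flat, Theorems 1 and 3 and Lemma 1 give the law stated in the abstract. If also $\epsilon\le\mathrm w(\mathcal X)^2/(\Lambda^{30}d)$, Theorem 2 with $F=\mathbb R^d$ extends it to unlimited reuse.

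**Remark 3.** Flat sets must be excluded. On a segment, bisection with estimated derivatives uses only $\tilde O(\epsilon^{-2})$ queries.

### 5.3 Polynomial Entropy

**Theorem 4.** For all $\alpha,c_1>0$ there is $c_2$ with the following property. Suppose that $\epsilon\le\ell^{-c_2}$ and
$$\ell^{-c_1}s^{-\alpha}\le H(s)\le\ell^{c_1}s^{-\alpha}\qquad(\epsilon/16\le s\le1/4).$$
Then, for all $4\le k\le\infty$,
$$Q_k(\epsilon)=\tilde\Theta\big(\epsilon^{-\max\{3,\,1+\alpha\}}\big).$$
The lower bound holds for individually smooth samples. If $\alpha>2$, it holds even when $f(\cdot;\xi)=f$.

**Remark 4.** With exact gradients, $O(\epsilon^{-2})$ steps suffice on every set (Lacoste-Julien, 2016). For $\alpha>2$, losing the gradient raises the exponent to $1+\alpha$. Adding sampling noise then costs only logarithmic factors.

## 6 Applications

Table 2 lists the resulting complexities, with each set scaled to diameter 1. We assume $d\ge2m$ and $\epsilon\le\ell^{-c_2}$ for a large enough constant $c_2$. Every row holds for all $4\le k\le\infty$, including under individual smoothness.

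**Table 2.** Minimax query complexity on common sets.

| Constraint set | Complexity |
|---|---|
| Euclidean ball, $\ell_\infty$ ball | $\tilde\Theta(d\epsilon^{-3})$ |
| Simplex, $\ell_1$ ball | $\tilde\Theta(\epsilon^{-3})$ |
| Nuclear norm ball in $\mathbb R^{d_1\times d_2}$ | $\tilde\Theta((d_1+d_2)\epsilon^{-3})$ |
| $\ell_p$ ball, $1<p<2$, $d\gtrsim\epsilon^{-2p/(2-p)}$ | $\tilde\Theta(\epsilon^{-(2+p)/(2-p)})$ |
| Ellipsoid with axes $\propto i^{-1/\alpha}$, $d\gtrsim\epsilon^{-\alpha}$ | $\tilde\Theta(\epsilon^{-\max\{3,1+\alpha\}})$ |

Each set in the first three rows supports a distribution whose covariance has $d-1$ eigenvalues at least $1/(4d)$. Hence $\delta^2\ge(d-m)/(4d)\ge1/8$. The widths are $\Theta(\sqrt d)$, $O(\sqrt{\log d})$ and $O(\sqrt{d_1+d_2})$, respectively. Apply Theorem 1 with $K=\mathcal X$. Apply Theorem 2 with $F=\mathbb R^d$, with $F=\{0\}$, and with $F$ the matrices supported on one longest row or column.

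The last two rows follow from Theorem 4 and classical entropy estimates. In the stated ranges, $H(s)=\tilde\Theta(s^{-2p/(2-p)})$ for the $\ell_p$ ball (Schütt, 1984), and $H(s)\asymp s^{-\alpha}$ for the ellipsoid (Kolmogorov and Tikhomirov, 1959).

For the $\ell_p$ ball the algorithm is explicit. Split the coordinates at magnitude $\theta$, where $\theta^{1-p/2}=\epsilon/16$. This shows that $K$ can be the $\ell_1$ ball of radius $\theta^{1-p}$. The choice $K=\mathcal X$ would give only $O(d^{2-2/p}\epsilon^{-3})$.

The two experiments of Huang et al. lie at opposite ends of the table. The $\ell_\infty$ constraint of adversarial attacks requires the factor $d$ in the worst case. The $\ell_1$ constraint of robust classification needs at most $\log d$.

## 7 Conclusions

The query complexity of (1) is determined, set by set, by the metric entropy of the constraint above the target accuracy. Three questions remain open:

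- Can the large logarithmic powers be removed?
- Can the factor $k$ in Theorem 3 be dropped outside the cases covered by Theorems 2 and 4?
- For which sets can a near-optimal $K$ be found and used in polynomial time?

## A Supplementary Materials

We use four standard facts; see Vershynin (2018) for background.

- A 1-Lipschitz function of $\gamma$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- A set of $n$ vectors of norm at most $s$ has width at most $s\sqrt{2\log n}$.
- An $s$-separated set of $n$ vectors has width at least $cs\sqrt{\log n}$ (Sudakov).
- A uniform unit vector in $\mathbb R^n$ has inner product at least $1/2$ with a fixed unit vector with probability at most $e^{-n/8}$.

### A.1 Analysis of T-SZOFW

**Proof of Lemma 1.** A maximal $s$-separated subset of $\mathcal X$ has at least $e^{H(s)}$ points. If $\mathcal X\subseteq K+rB$ and $s\ge4r$, moving these points into $K$ leaves them $s/2$-separated. Sudakov's inequality gives the first bound.

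For a finite $S\subseteq\mathcal X$, write each point as a point of an approximating set plus a vector of norm at most $2r$. This gives
$$\mathrm w(S)\le W(2r)+2r\sqrt{2\log|S|}.\tag{2}$$
Taking $S$ to be a smallest $r$-net yields $W(r)\le W(2r)+2r\sqrt{2H(r)}$. Iterating gives the second bound. ∎

**Proof of Lemma 2.** Two-point subsets show that $\operatorname{diam}K\le\sqrt{2\pi}\,\mathrm w(K)$. Hence $|v|_K\le3\,\mathrm w(K)\|v\|$. By concentration, $(\mathbb E|\gamma|_K^4)^{1/4}\le C\mathrm w(K)$.

Let $\sigma^2=\sum_i\mathbb E\|a_i\|^2$. Write $a_i=\|a_i\|\hat a_i$ with $\|\hat a_i\|=1$, and put $\theta_i=\langle u_i,\hat a_i\rangle$. Take fresh standard normal variables $\theta_i'$ and set $u_i'=u_i+(\theta_i'-\theta_i)\hat a_i$. Then $u_i'$ is standard Gaussian and independent of the past, $a_i$ and $\theta_i$. Moreover,
$$\langle a_i,u_i\rangle u_i=\|a_i\|\theta_iu_i'+\theta_i(\theta_i-\theta_i')a_i .$$

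The scalar $\theta_i(\theta_i-\theta_i')$ has mean 1 and second moment 4. After centering, the last terms therefore form a martingale with second moment at most $4\sigma^2$. They contribute at most $6\,\mathrm w(K)\sigma$.

Each first term is a fresh Gaussian vector times a previously determined scalar. By the strong Markov property, their sum has the law of a standard Brownian motion $\mathbf B$ stopped at $\tau=\sum_i\|a_i\|^2\theta_i^2$. Here $\mathbb E\tau=\sigma^2$.

Doob's inequality bounds the $L^4$ norm of $\sup_{t\le4^j\sigma^2}|\mathbf B_t|_K$ by $C2^j\sigma\,\mathrm w(K)$. Split according to whether $\tau\le\sigma^2$ or $4^{j-1}\sigma^2<\tau\le4^j\sigma^2$. The inequalities of Hölder and Markov give
$$\mathbb E|\mathbf B_\tau|_K\le C\sigma\,\mathrm w(K)\sum_{j\ge0}2^j4^{-3(j-1)/4}\le C'\sigma\,\mathrm w(K).\qquad∎$$

**Proof of Theorem 1.** Let $g_t=\nabla f(x_t)-(1-\eta)^t\nabla f(x_0)$, so that $\|g_t\|\le2$. For sample $i$ of iteration $t$, let
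$$a_{t,i}=\nabla f(x_t;\xi_i)-(1-\eta)\nabla f(x_{t-1};\xi_i).$$
Its conditional mean is $g_t-(1-\eta)g_{t-1}$. Assumptions 1–3 give $\mathbb E\|a_{t,i}\|^2\le4\eta^2$.

By Assumption 1, the bracket in Step 1 differs from $\langle a_{t,i},u_i\rangle u_i$ by a vector of expected norm at most $\beta\,\mathbb E\|u\|^3\le\beta(d+2)^{3/2}$. Unroll the recursion and apply Lemma 2 to the vectors $(1-\eta)^{t-j}a_{j,i}/b$. This gives
$$\mathbb E|\tilde v_t-g_t|_K\le C\omega\big(\sqrt{\eta/b}+\beta(d+2)^{3/2}/\eta\big)\le\epsilon/16$$
when $c$ is small.

Since $g_t$ is feasible in Step 2, we have $|v_t-g_t|_K\le2|\tilde v_t-g_t|_K$. Also $|v|_{\mathcal X}\le|v|_K+\epsilon\|v\|/8$ and $\|v_t-g_t\|\le4$. Therefore
$$\mathbb E|v_t-\nabla f(x_t)|_{\mathcal X}\le5\epsilon/8+(1-\eta)^t .$$
The same bound is immediate when $K=\mathcal X$ and $v_t=\tilde v_t$.

Smoothness and the choice of $w_t$ give
$$f(x_{t+1})\le f(x_t)-\eta\,\mathcal G(x_t)+\eta\,|v_t-\nabla f(x_t)|_{\mathcal X}+\eta^2/2 .$$
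Summing over $t$ yields $\mathbb E\mathcal G(\hat x)\le2/(\eta T)+5\epsilon/8+\eta/2\le\epsilon$. The number of queries is at most $4bT\le C\omega^2\epsilon^{-3}$. ∎

### A.2 A Long Chain Inside a Given Set

The construction has two parts. A binary counter, stored in a low-dimensional section of $\mathcal X$, selects one of $\tilde\Omega(1/\epsilon)$ stages. The remaining coordinates must solve that stage before the direction that advances the counter becomes visible.

Assume $\epsilon\le\Lambda^{-30}$. Since $\Lambda\ge8C_0\ell^2$, we may use $C\ell^2\le\Lambda$ for each absolute constant $C$ below.

**Coordinates.** An $m$-simplex of largest volume in $\mathcal X$ has all heights at least $\delta$. Its inradius is thus at least $\delta/(m+1)\ge2/\Lambda$. Place the origin midway between its incenter and a point $\bar x\in\mathcal X$, which is arbitrary unless specified.

Then $\mathcal X\subseteq B$, and $\mathcal X$ contains the centered ball of radius $1/\Lambda$ in an $m$-dimensional subspace. Split this subspace into orthogonal halves $E$ and $E'$. Split $E$ into $\ell$ orthogonal *registers* of dimension $C_0\ell$.

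Write $x=y+z$, with $y=(y_1,\dots,y_\ell)\in E$ and $z\in E^\perp$. Let $Z=\mathcal X\cap E^\perp$. Convex combinations with $\mp y/(\Lambda\|y\|)$ show that
$$y+z\in\mathcal X\ \Rightarrow\ z\in(1+\Lambda\|y\|)Z,\qquad\quad\Lambda\|y\|\le1\ \Rightarrow\ y+(1-\Lambda\|y\|)Z\subseteq\mathcal X.\tag{3}$$
Put $Z^\pm=(1\pm1/\Lambda)Z$.

**Stages.** Call a $C^2$ function on $E^\perp$ *small* if its value, gradient and Hessian have norm at most $\Lambda^{-12}$ everywhere. A *stage* is a small function $\phi$ together with a nonempty closed convex set $\mathcal C\subseteq E^\perp$ such that:

- **(S1)** $\phi(0)=0$, $\phi$ is concave on the unit ball, and $\phi\le\Lambda\epsilon$ on $Z^+\cap B$.
- **(S2)** If $z\in(Z^+\cap B)\setminus\mathcal C$, $\nu=\nabla\operatorname{dist}(z,\mathcal C)$ and $0\le\kappa\le\epsilon$, then some $v\in Z^-$ satisfies $\langle\nabla\phi(z)-\kappa\nu,\,v-z\rangle\ge2\epsilon$.

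**The counter.** Set
$$R=\Lambda^{-3},\qquad\lambda=\Lambda^7\epsilon,\qquad\rho=\Lambda^8\epsilon,\qquad r_0=\Lambda^{20}\epsilon .$$
Let $M=2^J$ be the largest power of two not exceeding $\Lambda^{-18}/\epsilon$. Then $1\le J\le\ell$ and $\rho\le R$.

Take the complete binary tree with leaves $0,\dots,M-1$. Label by $a\in\{1,\dots,M-1\}$ the internal node that separates leaves $a-1$ and $a$. Let $\mathcal A(t)$ be the set of ancestors of leaf $t$. The path to leaf $t$ turns right at $a\in\mathcal A(t)$ exactly when $a\le t$. Nodes $t$ and $t+1$, when they exist, belong to $\mathcal A(t)$.

A node $a$ on level $j\in\{1,\dots,J\}$ has a unit vector $u_a$ in register $j$. Define
$$U(y_j)=\sqrt{\rho^2+\|y_j\|^2},\qquad s_a=\langle u_a,y_j\rangle-\tfrac12U(y_j).$$

Fix a smooth nondecreasing $\chi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Let $\Gamma(s)=\chi(s/R-1)^\ell$. Considering the cases $\chi\ge1/2$ and $\chi<1/2$ gives
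$$0\le\Gamma'\le(C\ell/R)(\Gamma+\epsilon).\tag{4}$$
The leaf weights
$$\pi_t(y)=\prod_{a\in\mathcal A(t),\,a\le t}\Gamma(s_a)\prod_{a\in\mathcal A(t),\,a>t}\big(1-\Gamma(s_a)\big)$$
are nonnegative and sum to 1.

**The objective.** Choose smooth functions $\Phi,\Psi$, with first derivatives in $[0,4]$ and second derivatives bounded by $C/\rho$, such that:

- $\Phi=0$ on $(-\infty,0]$, $\Phi'=4$ on $[\rho,2R]$, and $\Phi\le12R$;
- $\Psi'=4$ on $[-2\rho,\rho]$, and $0\le\Psi\le20\rho$.

Given stages $(\phi_t,\mathcal C_t)$ for $0\le t<M$, define
$$\Theta_t(z)=1-\chi\big(\operatorname{dist}(z,\mathcal C_t)^2/r_0^2\big),$$
$$q_t=\Lambda^6\epsilon\,t+\phi_t(z)+\lambda\sum_{a\in\mathcal A(t)}\Phi(s_a)+\lambda\,\Theta_t(z)\Psi(s_{t+1}).$$
The last term is omitted when $t=M-1$. Finally, let
$$f(x)=P(y)+\lambda\sum_{j\le J}U(y_j)-\sum_{t<M}\pi_t(y)\,q_t(x),\tag{5}$$
where
$$P(y)=\frac1{4\ell}\sum_{j\le\ell}\int_0^{(\|y_j\|-20R)_+}\min\{s,1\}\,ds .$$

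**Lemma 3.**

(a) The function $f$ is $\frac12$-Lipschitz and $\frac12$-smooth. So is $\sum_t\pi_t(y)\psi_t(z)$ for any small functions $\psi_t$.

(b) If $x\in\mathcal X$ and $\mathcal G(x)<2\epsilon$, then $\pi_{M-1}(y)=1$ and $z\in\mathcal C_{M-1}$.

**Proof of (a).** All functions involved have Lipschitz gradients, and Hessians are understood almost everywhere.

We have $\|\nabla s_a\|\le3/2$ and $\|\nabla^2s_a\|\le1/(2U)$. Also $U\ge2R$ wherever $s_a\ge R$. Hence $\Gamma(s_a)$ has gradient $O(\ell/R)$ and Hessian $O(\ell^2/R^2)$. Differentiating the products level by level, and using that the weights of each level sum to 1, gives
$$\sum_t\|\nabla\pi_t\|\le CJ\ell/R\le\Lambda^4,\qquad\sum_t\|\nabla^2\pi_t\|\le C(J\ell/R)^2\le\Lambda^8 .$$
This proves the assertion about small functions.

The squared distance to a convex set is 2-smooth. So $\Theta_t$ has gradient $O(1/r_0)$ and Hessian $O(1/r_0^2)$. It follows that
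$$0\le q_t-\Lambda^6\epsilon t-\phi_t\le\Lambda^5\epsilon,\qquad\lambda\Psi\,\|\nabla\Theta_t\|\le\epsilon .\tag{6}$$
Moreover, $|q_t|$ and $\|\nabla q_t\|$ are at most $2\Lambda^{-12}$, and $\|\nabla^2q_t\|\le CJ/\Lambda$. The product rule now gives
$$\|\nabla(f-P)\|\le\Lambda^{-7},\qquad\|\nabla^2(f-P)\|\le1/4 .\tag{7}$$
The function $P$ is $\frac14$-Lipschitz and $\frac14$-smooth, which completes the proof.

**Proof of (b).**

*Step 1: the counter is near the origin.* If some $\|y_j\|>21R$, then (7) gives
$$\mathcal G(x)\ge\langle\nabla f(x),x\rangle\ge\frac{21R^2}{4\ell}-\Lambda^{-7}\ge2\epsilon .$$
We may therefore assume that $\|y\|\le21R\sqrt\ell\le\Lambda^{-2}$. By (3), $z\in Z^+$ and $y+Z^-\subseteq\mathcal X$.

Let $\Delta_t=\Lambda\epsilon-\phi_t(z)\in[0,1]$ and $\bar\Delta=\sum_t\pi_t\Delta_t$. Concavity gives $\langle\nabla\phi_t(z),z\rangle\le\phi_t(z)$. Together with (6), this yields $\langle\nabla_zf,z\rangle\ge\bar\Delta-2\Lambda\epsilon$.

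For $e\in E$ with $\|e\|\le2$, the point $y+\Lambda^{-5}e$ belongs to $\mathcal X$. Testing the gap at this point gives
$$\mathcal G(x)\ge-\Lambda^{-5}\partial_ef(x)+\bar\Delta-2\Lambda\epsilon .\tag{8}$$

*Step 2: a direction in one register.* Let $a$ be a node on level $j$ with $s_a\le2R$. We claim that register $j$ contains a vector $e$ with $\|e\|\le2$, $\partial_eP\le0$, $0\le\partial_es_a\le3$ and
$$-\partial_eU+4\cdot\mathbf 1\{s_a\ge-2\rho\}\,\partial_es_a\ge1/4 .\tag{9}$$

If $s_a\ge-2\rho$ and $\|y_j\|\le20R$, take $e=u_a$. Then $\partial_eP=0$, $|\partial_eU|\le1$ and $\partial_es_a=1-\frac12\partial_eU$, so the claim holds.

Otherwise $s_a<-2\rho$ or $\|y_j\|>20R$. In both cases the bound $U\le\rho+\|y_j\|$ implies
$$\|y_j\|\ge\rho,\qquad\theta:=\langle u_a,y_j\rangle/\|y_j\|\le5/8 .$$
Take $e=u_a-y_j/\|y_j\|$. Then $\partial_e\|y_j\|=\theta-1<0$, so $\partial_eP\le0$. Also $\partial_eU\le-3/(8\sqrt2)<-1/4$ and $\partial_es_a=1-\theta-\frac12\partial_eU\in[0,3]$. This proves the claim.

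*Step 3: walking down the tree.* Start at the root. At node $a$, go left if $s_a\le R$, go right if $s_a\ge2R$, and stop otherwise.

Suppose the walk stops at a node $a$ on level $j$. As $y_j$ varies, only leaves below $a$ have nonzero weight, and
$$\sum_t\pi_tq_t=(1-\Gamma(s_a))\,q_{\rm left}+\Gamma(s_a)\,q_{\rm right}.$$
Here $q_{\rm left}$ and $q_{\rm right}$ are averages over the two subtrees, with weights that do not depend on $y_j$. Each $q_t$ involved depends on $y_j$ only through $s_a$, with derivative at least $4\lambda$.

By (6), $q_{t'}-q_t\ge-\Delta_{t'}$ whenever $t'>t$. Thus $q_{\rm right}-q_{\rm left}\ge-\Delta_{\rm right}$, where $\Delta_{\rm right}\in[0,1]$ is the corresponding average of the $\Delta_t$. Note that $\Gamma(s_a)\Delta_{\rm right}\le\bar\Delta$.

With $e$ from Step 2, inequalities (9) and (4) give
$$-\Lambda^{-5}\partial_ef\ \ge\ \Lambda^{-5}\big(\lambda/4-3\Gamma'(s_a)\Delta_{\rm right}\big)\ \ge\ \Lambda^2\epsilon/4-\bar\Delta-\epsilon .$$
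Then (8) gives $\mathcal G(x)\ge2\epsilon$, a contradiction.

*Step 4: at a leaf.* The walk therefore reaches a leaf $t$, and $\pi_t=1$. Every weight is at an extremum, so all weights have zero gradient.

Suppose $z\notin\mathcal C_t$. By (6), $-\nabla_zf=\nabla\phi_t-\kappa\nu$ with $\kappa\in[0,\epsilon]$. The point $y+v\in\mathcal X$ supplied by (S2) shows that $\mathcal G(x)\ge2\epsilon$.

Suppose $z\in\mathcal C_t$ and $t<M-1$. Then $\Theta_t=1$, and the walk turned left at $a=t+1$, so $s_a\le R$. The derivative of $q_t$ in $s_a$ is $\lambda(\Phi'+\Psi')\ge4\lambda\,\mathbf 1\{s_a\ge-2\rho\}$. Step 2 gives $-\partial_ef\ge\lambda/4$, and (8) again gives $\mathcal G(x)\ge2\epsilon$.

Only the case $t=M-1$ and $z\in\mathcal C_{M-1}$ remains. ∎

**The shadow run.** Draw the $u_a$ independently and uniformly from the unit spheres of their registers. Independently, draw i.i.d. pairs $(\phi_t,\mathcal C_t)$. Sample functions will have the form (5), with each $\phi_t$ replaced by a noisy version.

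Fix an algorithm with budget $N$, forcing it to stop if it exceeds its limits. Treat its output as one extra query. For the budgets in our theorems, $N+1\le8^\ell$.

The *shadow run* is divided into phases $0,\dots,M-1$, and halts if the last phase ends. The rule for ending a phase depends only on the samples queried so far. In phase $t$, queries are answered after replacing $\Theta_t$ by zero, and replacing $\Gamma(s_a)$ and $\Phi(s_a)$ by zero for all $a>t$. These answers involve neither the $u_a$ with $a>t$ nor any later stage.

**Lemma 4.** Suppose that, with probability at least $0.8$, all of the following hold:

- all pairs are stages and the instance satisfies the required assumptions;
- the shadow run reaches its output;
- no query in any phase $t$ has $\Theta_t(z)>0$.

Then $\mathbb E\mathcal G(\hat x)>\epsilon$ on some admissible instance.

**Proof.** Queries made before phase $a$ are independent of $u_a$. The event $s_a>0$ requires $\langle u_a,y_j\rangle>\|y_j\|/2$. So the probability that some query in some phase $t$ has $s_a>0$ for an $a>t$ is at most $(N+1)Me^{-C_0\ell/8}\le0.01$.

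Outside this event, and on the event in the statement, all the replaced terms were already zero. The true run then equals the shadow run. Its output has $\pi_{M-1}=0$ or $\Theta_{M-1}=0$, so Lemma 3 gives $\mathcal G(\hat x)\ge2\epsilon$. By averaging, this has probability at least $0.79$ on some fixed admissible instance. ∎

Below, $\zeta(z)=1-\chi(\|z\|^2-1)$ is a cutoff equal to 1 on $B$. We also use that $\Pr(\|\gamma\|>\Lambda\sqrt n)\le e^{-\Lambda}$ in $\mathbb R^n$.

### A.3 Proof of Theorem 2

Here each stage is a quadratic, and solving it requires estimating a hidden Gaussian vector. Write $\omega=\mathrm w(P_F\mathcal X)$.

**Step 1: spreading the width over a subspace.** We construct a subspace $F_1$ of dimension $n$, a standard Gaussian $\gamma$ on $F_1$, a random $v\in Z$, and numbers $\varrho\le1$ and $\omega_1$ such that
$$\mathbb Ev=0,\qquad\|v\|\le\varrho,\qquad\mathbb E\langle\gamma,e\rangle\langle v,e\rangle\ge\frac{\omega_1}n\|e\|^2\quad(e\in F_1),\tag{10}$$
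$$\omega_1^2\ge m\varrho^2/4,\qquad\omega_1\ge(1+\omega)/\Lambda^6,\qquad n\le\omega_1^2/(\Lambda^{23}\epsilon).\tag{11}$$

If $\omega<\Lambda^4$, take $F_1=E'$, $\varrho=1/\Lambda$, $v=\varrho\gamma/\|\gamma\|$ and $\omega_1=\varrho\,\mathbb E\|\gamma\|$. Since $\omega_1\ge\varrho\sqrt m/2$, all conditions hold.

Otherwise, let $\gamma$ be standard Gaussian on $F$, and let $x(\gamma)$ be a measurable maximizer of $\langle\gamma,\cdot\rangle$ on $\mathcal X$. Choose $\bar x=\mathbb Ex(\gamma)$ when placing the origin. Then $(x(\gamma)-\bar x)/2\in\mathcal X$, so (3) gives
$$v:=P_{E^\perp}(x(\gamma)-\bar x)/(4\Lambda)\in Z .$$

The quadratic form in (10), considered on $F$, has trace
$$\mathbb E\langle\gamma,v\rangle\ge(\omega-\sqrt m)/(4\Lambda)\ge\omega/(8\Lambda).$$
List its eigenvalues as $\theta_1\ge\theta_2\ge\cdots$. Comparison with the harmonic series gives an $n$ with $n\theta_n\ge\omega/(8\Lambda(1+\log d))\ge\omega/\Lambda^2$.

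Let $F_1$ be spanned by the first $n$ eigenvectors, and project $\gamma$ onto $F_1$. Set $\varrho=1$ and $\omega_1=\omega/\Lambda^2$. The hypothesis on $\dim F$ gives the last condition in (11).

**Step 2: the stages.** Let $Y=Z\cap\varrho B$, $\mu=\Lambda^{-20}$ and $\sigma_g=36\epsilon/\omega_1$. For each stage draw $g\sim N(0,\sigma_g^2I_{F_1})$, and set
$$\phi(z)=\zeta(z)\Big(\langle g,z\rangle-\frac\mu2\|z\|^2\Big),\qquad\mathcal C=\{z\in E^\perp:\ h_Y(g-\mu z)\le8\epsilon\}.$$
The set $\mathcal C$ is closed and convex, and contains $P_{E^\perp}g/\mu$.

By (11), $\|g\|^2\le\mu\epsilon$ except with probability $e^{-\Lambda}$. In that case $\phi$ is small and (S1) holds.

For (S2), note that $z+\kappa\nu/\mu\notin\mathcal C$, since $\nu$ is an outward normal. So some $v'\in Y$ satisfies $\langle g-\mu z-\kappa\nu,v'\rangle>8\epsilon$. On the other hand,
$$\langle g-\mu z-\kappa\nu,z\rangle\le\|g\|^2/(4\mu)+\kappa\le2\epsilon .$$
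Thus $v'/2\in Z^-$ verifies (S2).

Since $\mu r_0=\epsilon$, we also have
$$\Theta(z)>0\ \Rightarrow\ h_Y(g-\mu z)\le9\epsilon .\tag{12}$$

**Step 3: the noise.** Let $\sigma_\xi^2=\Lambda^{-28}/n$. A sample consists of independent vectors $\xi_t\sim N(0,\sigma_\xi^2I_{F_1})$, and it replaces $\phi_t$ by $\phi_t+\zeta(z)\langle\xi_t,z\rangle$.

In the actual instance, condition each $\xi_t$ on $\|\xi_t\|\le\Lambda^{-13}$. This preserves mean zero. By Lemma 3(a), every sample function is then 1-Lipschitz and 1-smooth.

The first $N$ conditioned samples can be coupled to equal unconditioned ones, except with probability $NMe^{-\Lambda}$. We analyze the shadow run with unconditioned samples and add this failure probability.

**Step 4: the posterior.** Each phase lasts $N_0=\lfloor n\sigma_\xi^2/(2\sigma_g^2)\rfloor$ queries. In phase $t$, condition on the algorithm's seed, the counter vectors, the earlier stages, and their noise in all samples. A query to sample $i$ then reveals at most $\langle g_t+\xi_t^{(i)},z\rangle$.

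For each sample, orthonormalize the queried directions in $F_1$ and discard redundant ones. Each new observation is then $\langle g_t,e_j\rangle$ plus fresh $N(0,\sigma_\xi^2)$ noise, where $e_j$ is a predictable unit vector. So the posterior of $g_t$ is Gaussian with covariance $\sigma_g^2\Sigma$, where
$$\Sigma=\Big(I+\frac{\sigma_g^2}{\sigma_\xi^2}\sum_je_je_j^\top\Big)^{-1}\preceq I,\qquad\operatorname{tr}\Sigma\ge n-\frac{N_0\sigma_g^2}{\sigma_\xi^2}\ge\frac n2 .$$

Under the posterior the next query $z$ is fixed, and we can represent $g_t$ as its mean plus $\sigma_g\Sigma^{1/2}\gamma$. Since $v\in Y$ has mean zero, (10) gives
$$\mathbb Eh_Y(g_t-\mu z)\ge\sigma_g\,\mathbb E\langle\Sigma^{1/2}\gamma,v\rangle\ge\frac{\sigma_g\omega_1}n\operatorname{tr}\Sigma^{1/2}\ge18\epsilon .$$

The quantity $h_Y(g_t-\mu z)$ is $\sigma_g\varrho$-Lipschitz in $\gamma$. By (12), concentration and (11),
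$$\Pr(\Theta_t(z)>0)\le e^{-\omega_1^2/(32\varrho^2)}\le e^{-m/128}.$$

If $N<N_0M$, the shadow run reaches its output, and a union bound verifies the hypothesis of Lemma 4. Finally,
$$N_0M\ge\frac{\omega_1^2}{2\Lambda^{47}\epsilon^3}>\frac{(1+\omega)^2}{\Lambda^{60}\epsilon^3}.\qquad∎$$

### A.4 Proof of Theorem 3

The hidden Gaussian vectors above are too long when the width is spread over too many dimensions. We replace them by linear stages adapted to $Z$. These must have a small maximum, so that many stages fit in the chain, and near-maximizers that are hard to guess.

For $r>0$, let
$$\mathcal K_r=\{g\in E^\perp:\ \|g\|\le1,\ h_Z(g)\le\ell r\}.$$
Let $V(r)$ be the least value of $\log|S|$ over sets $S\subseteq Z$ that contain 0 and satisfy $h_S(g)\ge h_Z(g)-r$ for all $g\in\mathcal K_r$.

**Lemma 5.** Let $\epsilon\le r_1<1$. There are a scale $r\in[r_1,1)$ and a finitely supported distribution $\mathcal D$ on $\mathcal K_r$ such that
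$$r^2V(r)\ge\frac{W_Z(r_1)^2}{128\ell^2},\qquad\max_{z\in Z}\ \Pr_{g\sim\mathcal D}\big[\langle g,z\rangle\ge h_Z(g)-r/2\big]\le e^{\ell-V(r)} .$$

**Proof.** Fix any $r$, a set $S$ attaining $V(r)$, and a unit vector $g\in E^\perp$.

- If $h_Z(g)\le\ell r$, then $h_Z(g)\le h_S(g)+r$.
- Otherwise, apply the definition to $\ell rg/h_Z(g)\in\mathcal K_r$. This gives $h_S(g)\ge(1-1/\ell)h_Z(g)$.

Since $h_S\ge0$, comparing support functions shows that $Z\subseteq\frac\ell{\ell-1}\operatorname{conv}S+rB$. By (2), applied to $Z$,
$$W_Z(r)\le\frac\ell{\ell-1}\Big(W_Z(2r)+2r\sqrt{2V(r)}\Big).$$
Iterate from $r_1$ until the radius reaches 1. This takes at most $\ell$ steps, and $(\ell/(\ell-1))^\ell\le4$. So one of the scales satisfies $W_Z(r_1)\le8\ell r\sqrt{2V(r)}$, which is the first claim.

The second claim is a fractional covering argument. At this scale, take an $r/4$-net $\mathcal N\subseteq\mathcal K_r$ with $|\mathcal N|\le(9/r)^d$. Say that $z\in Z$ *covers* $g\in\mathcal N$ if $\langle g,z\rangle\ge h_Z(g)-r/2$. Choose $\mathcal D$ on $\mathcal N$ to minimize the largest probability $\vartheta$ that a single point covers.

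By the minimax theorem, some distribution on $Z$ covers each $g\in\mathcal N$ with probability at least $\vartheta$. With positive probability, $\lfloor\vartheta^{-1}\log|\mathcal N|\rfloor+1$ independent draws cover all of $\mathcal N$. Since $Z$ has diameter at most 1, these points together with 0 are admissible in the definition of $V(r)$. Hence
$$e^{V(r)}\le\vartheta^{-1}\big(2+d\log(9/r)\big)\le\vartheta^{-1}e^\ell.\qquad∎$$

**Step 1: the scale.** Write $W=W(\Lambda^{22}\epsilon)$. If $W<\Lambda^4$, the theorem follows from Theorem 2 with $F=\{0\}$. So assume $W\ge\Lambda^4$, and put $r_1=20r_0$.

By (3), $\mathcal X\subseteq(B\cap E)+2\Lambda Z$. Since $2\Lambda r_1\le\Lambda^{22}\epsilon$, we get $W\le\sqrt m+2\Lambda W_Z(r_1)$. Lemma 5 therefore provides $r$, $\mathcal D$ and $V=V(r)$ with
$$r^2V\ge W^2/\Lambda^3 .\tag{13}$$
In particular, $V\ge\Lambda^5$.

**Step 2: the stages.** For each stage draw $\bar g\sim\mathcal D$, and let $g=\bar g+2^{-\ell}\gamma$ with $\gamma$ standard Gaussian on $E^\perp$. Set
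$$\phi(z)=\frac{20\epsilon}r\,\zeta(z)\langle g,z\rangle,\qquad\mathcal C=\{z\in Z^+:\ \langle\bar g,z\rangle\ge h_Z(\bar g)-r/5\}.$$
Except with probability $e^{-\Lambda}$, we have $\|g-\bar g\|\le\Lambda\epsilon\le r/100$. In that case $\phi$ is small, and (S1) follows from $h_Z(\bar g)\le\ell r$.

Let $v$ maximize $\langle\bar g,\cdot\rangle$ on $Z^-$. Then $\langle\bar g,v\rangle\ge h_Z(\bar g)-r/20$, so $v\in\mathcal C$. For $z$ as in (S2), convexity gives $\langle\nu,v-z\rangle\le0$. Also
$$\langle g,v-z\rangle\ge r/5-r/20-r/50\ge r/10 .$$
This proves (S2).

Now fix any $z\in E^\perp$. Let $z'\in Z$ be its projection onto $Z^+$, divided by $1+1/\Lambda$. The point $z'$ does not depend on $\bar g$. If $\operatorname{dist}(z,\mathcal C)<r_0$, nonexpansiveness of the projection gives
$$\langle\bar g,z'\rangle\ge h_Z(\bar g)-r/5-r_0-\ell r/\Lambda\ge h_Z(\bar g)-r/2 .$$
By Lemma 5,
$$\Pr(\Theta(z)>0)\le e^{\ell-V}\qquad\text{for every fixed }z .\tag{14}$$

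**Step 3: the noise.** Let $p=(r_1/r)^2$. A sample is a Bernoulli$(p)$ variable $\xi$, and it replaces every $\phi_t$ by $(\xi/p)\phi_t$. We have $\mathbb E(\xi/p-1)^2\le1/p$, and $\phi_t/\sqrt p$ is small. Lemma 3(a) and Minkowski's inequality give Assumptions 1 and 2.

**Step 4: information.** A phase ends after $N_0=\lfloor V/(4\ell)\rfloor$ queries to samples with $\xi=1$.

Consider phase $t$, and condition on all randomness except stage $t$. The phase makes at most $N_0$ adaptive linear measurements of $g_t$. Orthonormalize their directions and discard redundant ones. Given $\bar g_t$ and the past, each answer is normal, with variance $4^{-\ell}$ and mean in $[-1,1]$.

The pointwise supremum of all such normal densities has integral at most $1+2^\ell\le e^\ell$. Hence the law of the answers is at most $e^{\ell N_0}$ times a probability law that does not depend on $\bar g_t$. Under that reference law, (14) applies to each query.

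Summing over phases, the probability that some query in some phase $t$ has $\Theta_t>0$ is at most
$$M(N+1)\,e^{\ell N_0}\,e^{\ell-V}\le e^{4\ell-3V/4}\le0.01 .$$

**Step 5: counting.** At most $N$ samples are queried, each at most $k$ times. So the expected number of queries with $\xi=1$ is at most $kpN$. If $N\le N_0M/(10kp)$, Markov's inequality shows that the shadow run reaches its output with probability at least $0.9$. Lemma 4 then applies. By (13),
$$\frac{N_0M}{10kp}\ge\frac{c\,r^2V}{k\ell\Lambda^{58}\epsilon^3}\ge\frac{(1+W)^2}{k\Lambda^{70}\epsilon^3}.\qquad∎$$

### A.5 Proof of Theorem 4

The upper bound follows from Theorem 1 and Lemma 1.

**The set is not flat.** Suppose $4\delta<s\le1/4$. Project an $s$-separated subset of $\mathcal X$ onto a nearly optimal affine subspace. A volume comparison gives $H(s)\le m\log(5/s)$. For $s=\ell^{-c_3}$, with $c_3$ large in terms of $\alpha$ and $c_1$, this contradicts the hypothesis.

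Thus $\Lambda\le\ell^{O(1)}$, and $\epsilon\le\Lambda^{-30}$ once $c_2$ is large. For $\alpha\le2$, Theorem 2 with $F=\{0\}$ finishes the proof.

**The case $\alpha>2$.** Lemma 1 gives $W(\Lambda^{22}\epsilon)^2=\tilde\Omega(\epsilon^{2-\alpha})$, which exceeds $\Lambda^8$ when $c_2$ is large. Take $r$ and $V$ as in (13).

An $r$-net of $Z$, together with 0, shows that $V\le1+H(r/2)=\tilde O(r^{-\alpha})$. Combined with (13), this gives $r^{2-\alpha}=\tilde\Omega(\epsilon^{2-\alpha})$. Therefore $r=\tilde O(\epsilon)$, and (13) yields $V=\tilde\Omega(\epsilon^{-\alpha})$.

Now use the stages of Section A.4 with $p=1$, so that $f(\cdot;\xi)=f$. Step 4 is unchanged, and every query counts toward the current phase. The shadow run reaches its output whenever $N<N_0M$, with no restriction on reuse. By Lemma 4, at least
$$N_0M=\tilde\Omega(\epsilon^{-1-\alpha})$$
queries are necessary. ∎
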